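\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}

\title{Width-Bounded Homogeneous Universal Approximation\\ by Two Running Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Huang, Gu, Lu and Su showed that bias-free ReLU networks of width $2(n+4)$ approximate, in $L^1$, every integrable positive homogeneous function on a compact subset of $\R^n$. Their argument rests on a universal approximation theorem for networks with biases. We give a one-page proof that needs no such theorem. First, we write down the approximant as a difference of two maxima of linear forms and verify it with one inequality on the sphere. Second, we compute each maximum with one neuron per layer, which gives width $2n+2$. Beyond compactness, the proof uses only polar coordinates and the density of continuous functions in $L^1$. A separate short argument shows that the least possible width is exactly $2n$.
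\end{abstract}

\section{Introduction}

Many quantities that one would like to learn, such as distances and flows in a weighted graph, scale linearly with the input. A ReLU network has the same property once its biases are deleted. Tang et al.~\cite{tang} call such a network a HomoMLP. Their main theorem~\cite[Theorem~2]{tang} says that HomoMLPs of width $2(n+4)$ are \textit{universal approximators of integrable positive homogeneous functions} on compact subsets of $\R^n$.

The existing proof is indirect. It normalizes the input to $x/\|x\|_1$, approximates the target there by an ordinary network, and replaces each bias $b$ by $b\|x\|_1$. This has two costs: 1) the approximation is delegated to the theorem of Lu et al.~\cite{lu}, whose proof decomposes the target into indicators of cubes, builds a block of depth $4n+1$ for each cube, and chains the blocks together; and 2) that theorem controls an integral over $\R^n$, whereas the normalized input lies in a null set, so a further argument is needed to apply it.

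We avoid both costs by constructing a homogeneous approximant from the start. If the target is close to a continuous function $g$ on the Euclidean unit sphere, we take
\begin{equation}
F(x)=\max_{1\le j\le m}\bigl(K+g(v_j)\bigr)\,v_j\cdot x\;-\;\max_{1\le j\le m}K\,v_j\cdot x,
\label{eq:F}
\end{equation}
with a large constant $K$ and sufficiently many unit vectors $v_j$. The weights are read off from samples of $g$, and each sample takes one layer.

The contributions are the following. \textbf{(1)} We prove the theorem of Tang et al.\ under the same hypotheses, with width $2n+2$, directly from Eq.~\ref{eq:F}. The proof uses no earlier result on neural networks, no Stone--Weierstrass theorem and no convexity theory. \textbf{(2)} As a supplement, we show that width $2n$ is both sufficient and necessary.

\section{Related Work}

\textbf{Homogeneous Networks.} The only earlier proof of the width-bounded theorem that we know is the one in~\cite{tang}. Bamberger, Heckel and Krahmer~\cite{bhk} study the depths and activations that permit homogeneous approximation at unrestricted width, and they use the same normalization argument for universality. Like these works, we store $x$ through its positive and negative parts. The construction in~\cite{tang} actually has width $\max(2n,n+5)$, so our supplementary upper bound $2n$ improves on its count only for $n\le4$.

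\textbf{Deep Narrow Networks.} One could replace~\cite{lu} in the existing proof by a later theorem. Hanin and Sellke~\cite{hs} reach width $n+1$ by a geometric induction that enlarges the region of approximation piece by piece. Alternatively, a shallow universal network can be rearranged into a narrow one~\cite{hanin,kl}. Each such route consists of a full universal approximation theorem followed by the removal of biases. In our proof, one paragraph does the approximation and there are no biases to remove. The device of keeping a running maximum in a single neuron is due to Hanin~\cite{hanin}, who also computes differences of two maxima at bounded width.

\textbf{Differences of Maxima.} The density of differences of maxima of linear forms is known. It is classical in the language of support functions~\cite{schneider}, and Cheng and Zhou~\cite{cz} prove it in Banach spaces. Its affine version underlies the universality of maxout networks~\cite{maxout}. The usual arguments invoke the lattice Stone--Weierstrass theorem, or else smooth the function, make it convex by adding a multiple of the norm, and approximate convex bodies by polytopes. We keep the idea of adding a multiple of the norm, but the explicit formula in Eq.~\ref{eq:F} makes the other steps unnecessary. The formula is a spherical variant of the quadratic sup-convolution~\cite{ll}, and the inequality that verifies it is of the type used for Korovkin's theorem~\cite{korovkin}.

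\textbf{Lower Bounds on Width.} Puthawala et al.~\cite{puthawala} show that a ReLU layer on $\R^n$ with fewer than $2n$ neurons is not injective. Lu et al.~\cite{lu} derive approximation lower bounds from directions along which the first layer is constant. Our lower bound combines these two ideas.

\section{Backgrounds}

\textbf{Homogeneous functions.} We write $|x|$ for the Euclidean norm and $S$ for the unit sphere of $\R^n$, where $n\ge1$. A function $f$ on a set $\X\subseteq\R^n$ is \emph{positive homogeneous} if $f(\lambda x)=\lambda f(x)$ whenever $\lambda>0$ and both $x$ and $\lambda x$ lie in $\X$. In particular, this covers restrictions of homogeneous functions on $\R^n$.

\textbf{HomoMLP.} Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A ReLU HomoMLP with $L\ge1$ hidden layers is given by matrices $W^1,\dots,W^{L+1}$ and computes
\[
h^0=x,\qquad h^k=\sigma(W^kh^{k-1})\quad(1\le k\le L),\qquad F(x)=W^{L+1}h^L\in\R.
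\]
Its width is the largest dimension of the layers $h^k$.

\textbf{Integration.} We use two textbook facts~\cite{folland}. The first is Fubini's theorem in polar coordinates. If $\psi\in L^1(\R^n)$, then $u\mapsto\int_0^\infty\psi(ru)r^{n-1}\dif r$ is defined almost everywhere and integrable on $S$, and its integral is $\int_{\R^n}\psi$. Here $S$ carries the surface measure $\mathrm{d}u$, which is counting measure when $n=1$. The second is that continuous functions are dense in $L^1(\mu)$ for every finite Borel measure $\mu$ on $S$. All measures are understood to be completed.

\section{Method}

We explain the approximant in Section~\ref{sec:maxima} and the network that evaluates it in Section~\ref{sec:network}. The theorems are stated in Section~\ref{sec:theorems}.

\subsection{Difference of two maxima}
\label{sec:maxima}

Given a continuous $g:S\to\R$, a constant $K>0$ and points $v_1,\dots,v_m\in S$, set
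\begin{equation}
a_j=\bigl(K+g(v_j)\bigr)v_j,\quad b_j=Kv_j,\qquad
P(x)=\max_{j}a_j\cdot x,\quad Q(x)=\max_j b_j\cdot x,
\label{eq:PQ}
\end{equation}
so that Eq.~\ref{eq:F} reads $F=P-Q$. For unit vectors, $v\cdot u=1-\frac12|u-v|^2$. A large $K$ therefore penalizes every sample $v_j$ that is far from the input $u\in S$. If the samples are dense enough, then $P(u)$ is close to $K+g(u)$ and $Q(u)$ is close to $K$. The subtraction cancels $K$.

\subsection{Running-maximum layers}
\label{sec:network}

Each hidden layer is a tuple $(y,z,p,q)\in\R^n\times\R^n\times\R\times\R$. The first layer is $h^1=\sigma(x,-x,0,0)$. If $h^k=(y,z,p,q)$ and $k<m$, the next layer is
\begin{equation}
h^{k+1}=\sigma\bigl(y,\;\;z,\;\;p+(a_k-a_{k+1})\cdot(y-z),\;\;q+(b_k-b_{k+1})\cdot(y-z)\bigr).
\label{eq:layer}
\end{equation}
From $h^m=(y,z,p,q)$, the network outputs $p-q+(a_m-b_m)\cdot(y-z)$. All maps between activations are linear, so this is a HomoMLP of width $2n+2$.

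\subsection{Theoretical analysis of the construction}
\label{sec:theorems}

Since $2n+2<2(n+4)$, our first theorem contains~\cite[Theorem~2]{tang}. The second theorem determines the optimal width. Both are proved in full in the Appendix.

\begin{theorem}[Universal approximation by width-bounded HomoMLP]
\label{thm:main}
Let $\X\subset\R^n$ be compact, let $f:\X\to\R$ be positive homogeneous and Lebesgue integrable, and let $\epsilon>0$. Then some ReLU HomoMLP of width $2n+2$ computes a function $F$ with $\int_\X|f(x)-F(x)|\dif x<\epsilon$.
\end{theorem}

\begin{theorem}[Minimum width of ReLU HomoMLP]
\label{thm:sharp}
Theorem~\ref{thm:main} remains true with width $2n$. With any width below $2n$, it fails for $f(x)=|x|$ on the closed unit ball.
\end{theorem}

Tang et al.\ also allow other homogeneous activations, such as leaky ReLU. The lower bound is claimed for ReLU only.

\section{Conclusion}

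Width-bounded homogeneous approximation does not have to be derived from approximation by networks with biases. Two running maxima, with weights taken from samples on the sphere, prove the theorem directly and also attain the optimal width.

\begin{thebibliography}{99}
\bibitem{tang} H.~Tang, Z.~Huang, J.~Gu, B.-L.~Lu and H.~Su. Towards scale-invariant graph-related problem solving by iterative homogeneous graph neural networks. \emph{NeurIPS}, 2020. arXiv:2010.13547.
\bibitem{lu} Z.~Lu, H.~Pu, F.~Wang, Z.~Hu and L.~Wang. The expressive power of neural networks: a view from the width. \emph{NIPS}, 2017. arXiv:1709.02540.
\bibitem{bhk} S.~Bamberger, R.~Heckel and F.~Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.
\bibitem{hs} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
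\bibitem{hanin} B.~Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691, 2017.
\bibitem{kl} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020. arXiv:1905.08539.
\bibitem{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. 2nd edition, Cambridge University Press, 2014.
\bibitem{cz} L.~Cheng and Y.~Zhou. On approximation by $\Delta$-convex polyhedron support functions and the dual of $cc(X)$ and $wcc(X)$. \emph{Journal of Convex Analysis}, 19(1):201--212, 2012.
\bibitem{maxout} I.~Goodfellow, D.~Warde-Farley, M.~Mirza, A.~Courville and Y.~Bengio. Maxout networks. \emph{ICML}, 2013. arXiv:1302.4389.
\bibitem{ll} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55:257--266, 1986.
\bibitem{korovkin} P.~P.~Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
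\bibitem{puthawala} M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c and M.~de~Hoop. Globally injective ReLU networks. arXiv:2006.08464, 2020.
\bibitem{folland} G.~B.~Folland. \emph{Real Analysis: Modern Techniques and Their Applications}. 2nd edition, Wiley, 1999. Chapters 2 and 7.
\end{thebibliography}

\appendix
\section*{\huge Appendices}

\section{Organization of the Appendices}

Two questions remain. \textbf{(1)} Why does the network of Section~\ref{sec:network} approximate every integrable homogeneous function? \textbf{(2)} How far can its width be reduced? Section~\ref{sec:proof-main} answers \textbf{(1)} and is the entire proof of the theorem of Tang et al. Section~\ref{sec:proof-sharp} answers \textbf{(2)} and is not needed for that theorem.

\section{Theoretical analysis}

\subsection{Proof of Theorem~\ref{thm:main}: universal approximation}
\label{sec:proof-main}

We pass to a continuous function on the sphere, approximate it by $P-Q$, and check that the network computes $P-Q$.

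\paragraph{Passing to the sphere.}
Extend $f$ by zero outside $\X$. For $u\in S$, the ratio $f(ru)/r$ is the same for all $r>0$ with $ru\in\X$. Call it $\varphi(u)$, and put $\varphi(u)=0$ if there is no such $r$. Define
\[
w(u)=\int_0^\infty 1_\X(ru)\,r^n\dif r,\qquad\text{so that}\qquad
\varphi(u)w(u)=\int_0^\infty f(ru)\,r^{n-1}\dif r .
\]
By Fubini's theorem, $w$ and $\varphi w$ are integrable on $S$. Hence $\mathrm{d}\mu=w\dif u$ is a finite measure and $\varphi\in L^1(\mu)$. For every continuous positive homogeneous $F:\R^n\to\R$, polar coordinates give
\begin{equation}
\int_\X|f-F|\dif x=\int_S|\varphi-F|\dif\mu .
\label{eq:polar}
\end{equation}
Choose $\eta>0$ with $\eta+2\eta\mu(S)<\epsilon$, and a continuous $g:S\to\R$ with $\int_S|\varphi-g|\dif\mu\le\eta$. By Eq.~\ref{eq:polar}, it suffices to find a network with $|F-g|\le2\eta$ on $S$.

\paragraph{Approximating by two maxima.}
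For every sufficiently large $K>0$,
\begin{equation}
g(v)\,v\cdot u-g(u)\le\eta+K(1-v\cdot u)\qquad\text{for all }u,v\in S.
\label{eq:key}
\end{equation}
Indeed, the left side is uniformly continuous and vanishes when $u=v$. So there is $\delta>0$ such that it is at most $\eta$ whenever $1-v\cdot u=\frac12|u-v|^2<\delta$. For the remaining pairs, $K\ge2\max|g|/\delta$ suffices.

Fix such a $K$. For each $v\in S$, the set
\[
\bigl\{u\in S:\ (K+g(v))\,v\cdot u>K+g(u)-\eta\ \text{ and }\ K\,v\cdot u>K-\eta\bigr\}
\]
is open in $S$ and contains $v$. Choose $v_1,\dots,v_m$ whose sets cover $S$, and define $P$ and $Q$ by Eq.~\ref{eq:PQ}. For all $u\in S$,
\begin{equation}
K+g(u)-\eta<P(u)\le K+g(u)+\eta,\qquad K-\eta<Q(u)\le K .
\label{eq:sandwich}
\end{equation}
The lower bounds come from the cover. The upper bounds are Eq.~\ref{eq:key} rearranged and $v\cdot u\le1$. Subtracting, we get $|P-Q-g|\le2\eta$ on $S$.

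\paragraph{Computing the maxima.}
Let $P_k=\max_{j\le k}a_j\cdot x$ and $Q_k=\max_{j\le k}b_j\cdot x$. The layers of the network in Section~\ref{sec:network} are
\[
h^k=\bigl(\sigma(x),\ \sigma(-x),\ P_k-a_k\cdot x,\ Q_k-b_k\cdot x\bigr).
\]
This is clear for $k=1$. It passes from $k$ to $k+1$ by Eq.~\ref{eq:layer}, because $\sigma(x)-\sigma(-x)=x$ and
\begin{equation}
\sigma(P_k-a_{k+1}\cdot x)=P_{k+1}-a_{k+1}\cdot x,
\label{eq:max}
\end{equation}
and likewise for $Q_k$. The output is therefore $F=P_m-Q_m=P-Q$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}: minimum width}
\label{sec:proof-sharp}

\paragraph{Width $2n$ is sufficient.}
We compute the same function $F=P-Q$ with fewer neurons. If $n=1$, then $F(x)=F(1)\sigma(x)+F(-1)\sigma(-x)$, which has width $2$. Let $n\ge2$, and take $K\ge1+\eta$ in the preceding proof. Then $Q(x)\ge|x|$ by Eq.~\ref{eq:sandwich}.

Suppose that $x$ and a scalar $s=s(x)\ge|x|$ are linear functions of some hidden layer. Given $c_1,\dots,c_m\in\R^n$, we can append the layers
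\[
\Bigl(x_1+s,\ \dots,\ x_n+s,\ \ s,\ \ \max_{j\le k}c_j\cdot x-c_k\cdot x\Bigr)\in\R^{n+2},\qquad k=1,\dots,m.
\]
Indeed, the first $n+1$ coordinates are nonnegative, so $\sigma$ preserves them, and they determine $x$ linearly. The last coordinate starts at $0$ and is updated as in Eq.~\ref{eq:max}. At the end, $x$, $s$ and $\max_jc_j\cdot x$ are all linear functions of the last layer.

Starting from the layer $(\sigma(x),\sigma(-x))$, apply this with $s=\|x\|_1$ and $c_j=b_j$ to obtain $Q$. Apply it again with $s=Q$ and $c_j=a_j$ to obtain $P$ while retaining $Q$. Output $P-Q$. The width is $\max(2n,n+2)=2n$.

\paragraph{Width $2n$ is necessary.}
Let $B(z,r)$ denote a closed ball, and put $B=B(0,1)$ and $\rho=\vol B(0,\frac12)/(16n)\le\frac1{16}$. Let $F$ be computed by a ReLU HomoMLP whose first matrix has fewer than $2n$ rows.

For each nonzero row $\omega$, the slab $\{x:|\omega\cdot x|\le4\rho|\omega|\}$ meets $B(0,\frac12)$ inside a box with sides $8\rho,1,\dots,1$. These boxes have total volume less than $16n\rho$, so some $z\in B(0,\frac12)$ lies in none of the slabs. Each nonzero row is positive at exactly one of $z$ and $-z$. Replacing $z$ by $-z$ if necessary, we may assume that at most $n-1$ rows are positive at $z$. All other first-layer neurons vanish throughout $B(z,4\rho)\subset B$.

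Choose a unit vector $e$ orthogonal to the positive rows, with $z\cdot e\ge0$. For $x\in B(z,\rho)$, put $x'=x+3\rho e\in B(z,4\rho)$. The first layer takes the same value at $x$ and $x'$, so $F(x)=F(x')$. On the other hand,
\[
|x'|^2-|x|^2=6\rho\,x\cdot e+9\rho^2\ge3\rho^2\qquad\text{and}\qquad|x'|+|x|\le2 .
\]
For $f(x)=|x|$, it follows that
\[
|f(x)-F(x)|+|f(x')-F(x')|\ge|x'|-|x|\ge\rho^2 .
\]
The balls $B(z,\rho)$ and $B(z+3\rho e,\rho)$ are disjoint subsets of $B$. Integrating over $x\in B(z,\rho)$ gives
\[
\int_B|f-F|\dif x\ge\rho^{n+2}\vol B ,
\]
which is a positive constant depending only on $n$. \qed

\end{document}
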